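# An elementary proof of Zamar's consistency theorem for orthogonal regression M estimates

Claude

*Autonomous unpublished manuscript*

## Summary

Zamar (1989) showed that orthogonal regression M estimates with an auxiliary scale are strongly consistent, up to sign. The theorem assumes a random sample, a continuous nonnegative loss that is nondecreasing in the absolute residual, a scale estimate with a positive finite limit, and a unique optimal hyperplane. The estimates must asymptotically attain the minimum of the sample criterion at the limiting scale. We prove this theorem in full by rounding the data to a grid, using only the strong law of large numbers, Fatou's lemma and a convergent subsequence. Zamar's corollary for spherical unimodal errors is proved as well, with its moment condition read at the limiting scale. An example shows that this reading is needed.

*Some key words*: Consistency; Errors-in-variables; Fatou's lemma; M estimate; Orthogonal regression.

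## 1. Introduction

This note concerns the consistency of robust hyperplane fits when every coordinate is measured with error. The observations $x_1,x_2,\ldots$ lie in $R^{p+1}$, and the errors-in-variables model for them is

$$x_i=X_i+\varepsilon_i,\qquad a_0'X_i=b_0. \tag{1}$$

Here the $(X_i,\varepsilon_i)$ are independent copies of a pair $(X,\varepsilon)$ of independent random vectors. The pairs $\pm(a_0,b_0)$ are the only ones with $\|a\|=1$ for which $a'X=b$ almost surely.

For an even loss function $\rho$, a unit vector $a$, a real number $b$ and a scale $t>0$, put

$$M_n(a,b,t)=n^{-1}\sum_{i=1}^n\rho\{(a'x_i-b)/t\},\qquad M(a,b,t)=E[\rho\{(a'x-b)/t\}], \tag{2}$$

where $x$ is distributed as $x_1$ and the expectation may be infinite. The orthogonal regression M estimate of Zamar (1989) minimizes $M_n(a,b,s_n)$, where $s_n$ is an estimate of the residual scale.

Zamar obtains his consistency theorem from Theorem 1 of Huber (1967). He refers for the details to his thesis, which we have not seen. Huber's argument descends from Wald (1949). It confines the estimate to a compact set, applies the strong law to infima of the loss over small neighbourhoods of parameter values, and extracts a finite cover. In the present problem it must also be adapted to the random scale.

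A shorter route starts from the almost sure weak convergence of empirical distributions (Varadarajan, 1958). One can then use Skorohod's representation, as Cuesta & Matrán (1988) do for $k$-means. Alternatively, one can use Fatou's lemma for weakly converging measures (Serfozo, 1982; Feinberg, Kasyanov & Zadoianchuk, 2014; Feinberg, Kasyanov & Royset, 2022). This is the earlier work closest to ours, and inequality (8) below can be deduced from it. Such a proof is brief, but its main step is done by the theorems quoted.

We replace those theorems by the triangle inequality. For discrete data, the required lower bound is just Fatou's lemma for series. Any data can be made discrete by rounding. Moreover, moving a point by at most $1/k$ changes its distance from every hyperplane by at most $1/k$, so the rounding error is controlled for all parameter values at once.

The ingredients are classical. Partitions of the sample space into small cells underlie the theory of weak convergence; see, for example, Ranga Rao (1962). Infinite parameter values were admitted in a consistency proof by Kiefer & Wolfowitz (1956). Our contribution is the short direct argument that these devices give here.

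The theorem is stated and proved in § 2, where two corollaries are also stated. Examples in § 3 explain the moment conditions of the corollaries, and § 4 compares the proof with the earlier routes. The corollaries are proved in the Appendix.

## 2. Consistency of orthogonal regression M estimates

### 2·1. *The theorem and its corollaries*

The pairs $(a,b)$ and $(-a,-b)$ describe the same hyperplane. We therefore write $(\hat a_n,\hat b_n)\to\pm(a,b)$ when the distance from $(\hat a_n,\hat b_n)$ to the nearer of the two tends to zero. Model (1) is not assumed in the following result, which is Theorem 1 of Zamar (1989).

**Theorem 1.** *Let $x_1,x_2,\ldots$ be independent and identically distributed. Assume that:*

(a) *the even function $\rho$ is nonnegative, continuous and nondecreasing on $[0,\infty)$;*

(b) *$s_n\to s$ almost surely, for a constant $0<s<\infty$;*

(c) *over $\|a\|=1$ and real $b$, the minimum of $M(a,b,s)$ is attained at $\pm(a_1,b_1)$ and nowhere else.*

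*Write $A_n=\inf_{\|a\|=1,b}M_n(a,b,s)$, and let $(\hat a_n,\hat b_n)$ be estimates with $\|\hat a_n\|=1$ and*

$$M_n(\hat a_n,\hat b_n,s_n)-A_n\to0\quad\text{almost surely}. \tag{3}$$

*Then $(\hat a_n,\hat b_n)\to\pm(a_1,b_1)$ almost surely.*

Under model (1), assumption (c) can be replaced by conditions on the errors.

**Corollary 1.** *Let model (1), assumptions* (a) *and* (b), *and condition (3) hold. Assume also that:*

(i) *$a'\varepsilon$ has the same distribution for all unit vectors $a$;*

(ii) *this distribution has a continuous unimodal density $h$;*

(iii) *$E\{\rho(a_0'\varepsilon/s)\}<\infty$;*

(iv) *both $\rho$ and $h$ are strictly monotone on some interval $[0,\delta)$ with $\delta>0$.*

*Then $(\hat a_n,\hat b_n)\to\pm(a_0,b_0)$ almost surely.*

Zamar prints (iii) without the divisor $s$, and sets $s=1$ in his proof. The two forms agree when $s=1$. They also agree for every $s$ if there is a constant $C$ with

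$$\rho(2u)\le C\{1+\rho(u)\}\quad\text{for all }u, \tag{4}$$

as is the case for bounded losses, Huber's loss and the quadratic loss. Example 1 shows that in general the corollary is false without the divisor.

The infimum $A_n$ is taken at the limiting scale $s$, exactly as in the original theorem. In practice one minimizes at $s_n$, and the next result covers this case.

**Corollary 2.** *Suppose in addition that $M(a_1,b_1,t_0)<\infty$ for some $0<t_0<s$. Then Theorem 1 also holds with $A_n$ replaced by $\inf_{\|a\|=1,b}M_n(a,b,s_n)$.*

Under (c) and (4) the extra condition holds automatically, with $t_0=\tfrac12s$. Example 2 shows that it cannot be omitted in general.

### 2·2. *Proof of Theorem* 1

Put $m=M(a_1,b_1,s)$. This is finite, since otherwise every pair would be a minimizer in (c). Let $r(u)=\rho\{\max(u,0)\}$ and $r(\infty)=\sup\rho$. Then $r$ is a continuous nondecreasing map of $(-\infty,\infty]$ into $[0,\infty]$, and $\rho(u)=r(|u|)$.

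*Step* 1: *Rounding.* For $k=1,2,\ldots$, let $q_k(x)$ be $x$ with each coordinate rounded down to a multiple of $1/\{k(p+1)\}$. Thus $\|x-q_k(x)\|\le1/k$. For each grid point $z$, let $\pi_{nk}(z)$ be the proportion of $x_1,\ldots,x_n$ that round to $z$, and let $\pi_k(z)=\operatorname{pr}\{q_k(x)=z\}$.

There are countably many pairs $(k,z)$. So by the strong law, almost surely, $\pi_{nk}(z)\to\pi_k(z)$ for all of them and $M_n(a_1,b_1,s)\to m$. Fix an outcome at which these limits, (b) and (3) all hold. Since $A_n\le M_n(a_1,b_1,s)$,

$$\limsup_{n\to\infty}M_n(\hat a_n,\hat b_n,s_n)\le m. \tag{5}$$

*Step* 2: *Passing to the limit.* Let $(a,b)$ be the limit of a subsequence of $(\hat a_n,\hat b_n)$ in the compact set $\{\|a\|=1\}\times[-\infty,\infty]$. Because $\|\hat a_n\|=1$, rounding changes each residual by at most $1/k$. Hence

$$M_n(\hat a_n,\hat b_n,s_n)\ \ge\ \sum_z\pi_{nk}(z)\;r\!\left(\frac{|\hat a_n'z-\hat b_n|-1/k}{s_n}\right). \tag{6}$$

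Keep only the terms with $\pi_k(z)>0$; each of them converges in $[0,\infty]$ along the subsequence. By (5) and Fatou's lemma for series,

$$m\ \ge\ \sum_z\pi_k(z)\;r\!\left(\frac{|a'z-b|-1/k}{s}\right)=E\left\{r\!\left(\frac{|a'q_k(x)-b|-1/k}{s}\right)\right\}. \tag{7}$$

Now let $k\to\infty$. Since $q_k(x)\to x$, Fatou's lemma gives

$$m\ \ge\ E\{r(|a'x-b|/s)\}. \tag{8}$$

*Step* 3: *Identifying the limit.* If $b$ were infinite, (8) would read $m\ge\sup\rho$. Every pair would then be a minimizer, contrary to (c). So $b$ is finite and (8) reads $m\ge M(a,b,s)$, whence $(a,b)=\pm(a_1,b_1)$ by (c). The sequence lies in a compact set and has no other limit points, which proves the theorem. □

## 3. Examples

Neither example is used in the proofs.

*Example* 1. We show that (iii) cannot be replaced by $E\{\rho(a_0'\varepsilon)\}<\infty$. Take $p=1$ and $X$ uniform on $\{0\}\times[-1,1]$, so that $a_0=(1,0)'$ and $b_0=0$. Define

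$$K_1=1,\qquad n_j=2^jK_j,\qquad K_{j+1}=2n_jK_j\qquad(j\ge1).$$

Let $\rho$ be even and piecewise linear, with knots $\rho(0)=0$, $\rho(8^j)=K_j$ and $\rho(2\cdot8^j)=K_{j+1}$ for $j\ge1$. Let $\varepsilon=8^J\xi$, where $\xi$ is uniform on the unit disc and $J$ is independent of $\xi$. Take $\operatorname{pr}(J=j)=1/n_j$ for $j\ge1$, with the remaining mass at $J=0$.

The density $h$ is a scale mixture of semicircle densities, and (a), (i), (ii) and (iv) hold with $\delta=1$. Also $E\{\rho(a_0'\varepsilon)\}\le1+\sum K_j/n_j=2$.

Take $s_n=s=\tfrac14$ and $n=n_j$ with $j\ge2$. Consider the event that one observation has $J=j$ and $a_0'\xi>\tfrac34$, while all the others have $J<j$. Since $\operatorname{pr}(J\ge j)\le2/n$, this event has probability at least $\operatorname{pr}(a_0'\xi>\tfrac34)(1-2/n)^{n-1}$, which is bounded away from zero.

On this event, the line through the origin and the exceptional observation leaves residuals of size at most $8^{j-1}+1\le8^j/4$. Hence $A_n\le K_j$. On the other hand, any line with $\|a-a_0\|\le\tfrac18$ and $|b|\le1$ leaves the exceptional observation a residual of at least

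$$\tfrac34\,8^j-\tfrac18(8^j+1)-1\ \ge\ \tfrac12\,8^j.$$

For such a line $M_n(a,b,s)\ge K_{j+1}/n=2K_j>A_n$. The exact minimizers, which satisfy (3), therefore do not converge to $\pm(a_0,b_0)$, even in probability.

*Example* 2. The extra condition in Corollary 2 is needed already in the location case $p=0$, where we may take $a=1$. Let $\rho(u)=\cosh u$ and $s=1$, and let $x\ge0$ have $\operatorname{pr}(x>u)=e^{-u}(1+u)^{-2}$. Then $E(e^x)=2$, so $M(1,b,1)$ is finite, strictly convex and unbounded in both directions. Thus (c) holds.

For $n\ge2$, put $L=\log n$ and $s_n=(1+L^{-1/2})^{-1}$. The minimizer of $M_n(1,b,s_n)$ is

$$\hat b_n=\tfrac12s_n\log\left(\sum e^{x_i/s_n}\Big/\sum e^{-x_i/s_n}\right)\ \ge\ \tfrac12\left(\max_{i\le n}x_i-s_nL\right).$$

For large $n$, $\operatorname{pr}(\max x_i\le L-4\log L)\le\exp(-L^2)$, which is summable. Also $L-s_nL\sim L^{1/2}$. By the Borel–Cantelli lemma, $\hat b_n\to\infty$ almost surely.

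## 4. Concluding remarks

Compared with the Wald–Huber route, § 2·2 needs no infima over neighbourhoods, and hence no check of their measurability. It also needs no finite cover, no preliminary bound on $\hat b_n$ and no separate treatment of the random scale. Compared with the weak convergence route, it does without the theorems of Varadarajan and Skorohod, the portmanteau theorem and the extended Fatou lemma. Inequality (6) does the work of all of these, and it treats bounded and unbounded losses together.

Two of the assumptions are not fully used. First, independence enters only through the strong law for countably many fixed integrable functions. Theorem 1 therefore holds for stationary ergodic observations.

Secondly, (7) and (8) require only that $r$ be lower semicontinuous. Continuity in (a) may therefore be weakened in Theorem 1 to left continuity on $(0,\infty)$. This admits the loss equal to one for $|u|>c$ and zero otherwise, which gives the strip estimates of Zamar (1992).

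## Appendix

### *Proofs of the corollaries*

The following is Lemma 1 of Zamar (1989), with the scale made explicit. For related results on location estimates, see Freedman & Diaconis (1982) and Mizera (1994). The proof rests on the same product of differences as Zamar's. Writing it as the two-term rearrangement inequality (Hardy, Littlewood & Pólya, 1934, Ch. 10) avoids splitting the range of integration and subtracting integrals that may be infinite.

**Lemma 1.** *Let $\rho$ satisfy* (a), *let $h$ be an even density that is nonincreasing on $[0,\infty)$, and let* (iv) *hold. Put $\rho_s(y)=\rho(y/s)$ and*

$$g(t)=\int\rho_s(y+t)h(y)\,dy.$$

*If $g(0)<\infty$, then $g(t)>g(0)$ for every $t\ne0$.*

*Proof.* As $|y|$ grows, $\rho_s(y)$ does not decrease and $h(y)$ does not increase. Hence $\{\rho_s(y+t)-\rho_s(y)\}\{h(y)-h(y+t)\}\ge0$, that is,

$$\rho_s(y+t)h(y)+\rho_s(y)h(y+t)\ \ge\ \rho_s(y)h(y)+\rho_s(y+t)h(y+t).$$

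If $|y|<\min(\delta,s\delta,\tfrac12|t|)$, then $|y+t|>|y|$, and the inequality is strict by (iv). Integrating over $y$, and using $g(0)<\infty$, gives $g(t)+g(-t)>2g(0)$. Finally $g(-t)=g(t)$, because $\rho$ and $h$ are even. □

*Proof of Corollary* 1. By (i), $a'\varepsilon$ and $-a'\varepsilon$ have the same distribution. So by (ii), $h$ is even and nonincreasing on $[0,\infty)$. Also $g(0)<\infty$ by (iii). Conditioning on $X$ and applying Lemma 1,

$$M(a,b,s)=E\{g(a'X-b)\}\ \ge\ g(0),$$

with equality if and only if $a'X=b$ almost surely. Under model (1) this means $(a,b)=\pm(a_0,b_0)$. Thus (c) holds with $(a_1,b_1)=(a_0,b_0)$, and Theorem 1 applies. □

*Proof of Corollary* 2. Condition (3) was used in § 2·2 only to obtain (5), so it is enough to recover (5). For each rational $t$ in $(t_0,s)$, almost surely $s_n>t$ for all large $n$. By the modified form of (3), the monotonicity of $\rho$ and the strong law,

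$$\limsup M_n(\hat a_n,\hat b_n,s_n)\ \le\ \limsup M_n(a_1,b_1,s_n)\ \le\ \lim M_n(a_1,b_1,t)=M(a_1,b_1,t).$$

As $t$ increases to $s$, the right side tends to $m$ by dominated convergence, since $M(a_1,b_1,t_0)<\infty$. □
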